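\documentclass[10pt]{amsart}
\usepackage[margin=3.5cm]{geometry}
\usepackage{amsmath,amssymb}

\title{Deciding Semi-Determinism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\fac}{\mathsf{fac}}
\newcommand{\del}{\mathsf{Del}}
\newcommand{\upto}{{\upharpoonright}}

\begin{document}

\begin{abstract}
We prove that it is undecidable whether a finite-state transducer is equivalent to some semi-deterministic transducer, even when it is the composition of two of them. We give an algorithm which decides the question for deterministic two-tape automata, and hence for reversals of semi-deterministic transducers, as well as for finite-valued transducers and for transducers with one input letter. We also characterize the semi-deterministic bi-languages among the finite-state ones by a bounded variation property.
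\end{abstract}

\maketitle

\section{Introduction}

A semi-deterministic transducer (SDT) reads its input deterministically, but at each step it chooses its output from a finite set of pairwise incomparable strings. One input may therefore have exponentially many translations. The model is due to Akram \cite{akram}. Beros and de la Higuera \cite{bh} found a canonical form for it and showed that the relations it generates, the semi-deterministic bi-languages (SDBLs), can be learned with translation queries.

Those results apply once a translation is known to be an SDBL. The closing examples of \cite{bh} show that this cannot be taken for granted: a finite-valued relation, the composition of two SDBLs and the reversal of an SDBL may each fail to be one. We ask for a general test. Given a transducer, can one tell whether some SDT generates the same bi-language? To our knowledge the question has not been raised before. The answer separates the three cases: there is a test for finite-valued relations and for reversals, and there is none for compositions.

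\subsection{Deciding determinism}

For functions the question was settled by Choffrut \cite{choffrut}. A finite-state function is subsequential exactly when it has bounded variation, and this is decidable; see \cite{bcps} for an efficient test. Allauzen and Mohri \cite{am} treated $p$-subsequential transducers. Jecker and Filiot \cite{jf} decided whether a relation is a finite union of subsequential functions, and the least size of such a union is computed in \cite{djrv}. In all of these classes the number of translations of an input is bounded.

For classes without such a bound, membership tends to be undecidable for arbitrary transducers \cite{fr,berstel}, and attention has turned to the deterministic two-tape automata of Rabin and Scott \cite{rs}. Continuing the work of \cite{ccg}, Bergstr\"a\ss er and Ganardi \cite{bg} decide in polynomial time whether such an automaton defines a recognizable relation or a synchronous one. L\"oding and Winter \cite{lw} study further classes defined by the permitted interleavings of input and output. Semi-determinism is a restriction of a different kind, since it forbids the state to depend on the output chosen. When that dependence is allowed one obtains the prefix-free transducers of Zakharov \cite{zakharov}, who studied their equivalence problem.

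\subsection{Towards a test for semi-determinism}

The usual undecidability proofs for class membership rest on the undecidability of equivalence with a fixed member of the class. That route is closed here, because equivalence with a given SDT is decidable (Proposition \ref{equiv}). Instead we build a transducer with a single faulty transition, whose two comparable outputs can be absorbed into a set of incomparable strings exactly when a Turing machine halts. This shows that the problem is $\Sigma^0_1$-complete (Theorem \ref{undecidable}). Choffrut's characterization nevertheless extends to SDBLs (Theorem \ref{variation}).

For the positive results we use the fact that a finite set of incomparable strings factors uniquely into primes, so that an SDBL is a subsequential function with values in strings of primes. Choffrut's test cannot be applied directly. A path of the given transducer carries one translation, whereas a prime is assembled from many paths, which may write their parts of it at different times. We bound this discrepancy and then recover the factorization with a finite automaton. This decides the problem for deterministic two-tape automata (Theorem \ref{decidable}). Section \ref{related} extends the test to finite-valued relations and bounded input languages.

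\section{Notation}

We follow \cite{bh} where possible. The input alphabet is $\Sigma$, the output alphabet is $\Omega$ and the empty string is $\lambda$.

\begin{itemize}
\item We write $x\preceq y$ if $x$ is a prefix of $y$, $x\parallel y$ if one of the two is a prefix of the other, and $x\perp y$ if neither is. The prefix of $x$ of length $i$ is $x\upto i$.

\item $P*S=\{XY : X\in P,\ Y\in S\}$ and $W^{-1}S=\{Y : WY\in S\}$.

\item A \emph{code} is a finite non-empty set of pairwise incomparable strings. A product of codes is a code, and the only code containing $\lambda$ is $\{\lambda\}$.

\item The \emph{height} $\hgt(S)$ of a code is the length of its longest string, and $\mu(S)$ is the length of its lexicographically least string. Both are additive under $*$.

\item The symbols $\#\notin\Sigma$ and $\$\notin\Omega$ are end markers. We count $\#$ as the last letter of every complete input.
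\end{itemize}

\section{Transducers and Codes}

\begin{Definition}
A \emph{transducer} is a finite automaton whose transitions have labels $a:Y$, with $a\in\Sigma\cup\{\#,\lambda\}$ and $Y\in\Omega^*$, in which the input of every accepting path lies in $\Sigma^*\#$. It \emph{generates} the bi-language $f$, where $f(x)$ is the set of outputs of the accepting paths with input $x$ and $\dom(f)=\{x : f(x)\neq\emptyset\}$. An \emph{initial path} is one that starts at an initial state. The transducer is \emph{real-time} if no transition has input $\lambda$. It has \emph{parameters} $n,m\geq 1$ if it has at most $n$ states and no transition writes more than $m$ letters.
\end{Definition}

We disregard the empty bi-language and assume that every state lies on an accepting path. If some cycle has empty input and non-empty output, then some $f(x)$ is infinite. Otherwise the transducer can be made real-time by taking as transitions the paths that read exactly one letter.

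\begin{Definition}
An \emph{SDT} is a real-time transducer with one initial state such that, for each state $q$ and each $a\in\Sigma\cup\{\#\}$, the transitions from $q$ with input $a$, if there are any, have a common target and their outputs form a code. It is \emph{subsequential} if all these codes are singletons. An \emph{SDBL} is a bi-language generated by an SDT.
\end{Definition}

In \cite{bh} the transitions of one code are bundled into a single transition. If an SDT $G$ meets the codes $C_1,\ldots,C_i$ while reading $x$, we put $G[x]=C_1*\cdots*C_i$. Each $Z\in G[x]$ has a unique \emph{parse} $Z=Z_1\cdots Z_i$ into blocks $Z_t\in C_t$. A block $Z_t$ is empty exactly when $C_t=\{\lambda\}$, so all members of $G[x]$ have their empty blocks in the same places. We will use this fact repeatedly.

\begin{Definition}
A \emph{prefix automaton} is a transducer with one initial state and one final state, in which the final state has no outgoing transitions and every other state is of one of two kinds. The transitions from an \emph{input state} have labels $a:\lambda$ with distinct letters $a\in\Sigma\cup\{\#\}$. Those from an \emph{output state} have labels $\lambda:b$ with distinct output letters $b$. Let $f^{\$}(x)=f(x)*\{\$\}$. A \emph{deterministic two-tape automaton} for $f$ is a prefix automaton that generates $f^{\$}$.
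\end{Definition}

If $f$ is an SDBL, then so is $f^{\$}$. The converse can be checked as follows.

\begin{Lemma}\label{marker}
Let $G$ be an SDT that generates $f^{\$}$. Then $f$ is an SDBL if and only if erasing $\$$ from $G$ leaves an SDT.
\end{Lemma}

\begin{proof}
The erased transducer generates $f$. If it is not an SDT, then some code $C$ of $G$ contains $U\neq U'$ whose erasures are comparable. One of them, say $U$, contains $\$$. Choose $x\in\dom(f)$ whose path uses $C$. Since $\$$ occurs in each translation only as its last letter, $U$ ends with $\$$ and all later codes on the path are $\{\lambda\}$. Hence $U'$ also ends with $\$$. Thus $f(x)$ contains two distinct comparable strings, and $f$ is not an SDBL.
\end{proof}

A code other than $\{\lambda\}$ is \emph{prime} if it is not a product of two such codes. Unique factorization into primes is classical \cite{perrin}, and is approached through valid antichains in \cite[Section 4]{bh}. We need it in the following form.

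\begin{Definition}
A \emph{residual} of a code $S$ is a non-empty set $W^{-1}S$. A string $Y\in S$ \emph{meets} the residuals $W^{-1}S$ with $W\preceq Y$. A \emph{cut} of $S$ is a residual that every member of $S$ meets.
\end{Definition}

\begin{Proposition}\label{cuts}
Every member of a code $S$ meets the cuts of $S$ once each and in the same order, $S=R_0,R_1,\ldots,R_k=\{\lambda\}$. If $P_j=\{W : W^{-1}R_{j-1}=R_j\}$, then $P_1*\cdots*P_k$ is the unique factorization of $S$ into primes.
\end{Proposition}

\begin{proof}
The heights of the residuals along a string strictly decrease, which gives the first claim. It follows that a code $R$ is a cut exactly when $S=P*R$ for a code $P$, and that then $P=\{W : W^{-1}S=R\}$. It also follows that the cuts of $R_i$ are $R_i,\ldots,R_k$. So the factorizations of $S$ into codes other than $\{\lambda\}$ correspond to the subsequences of $R_0,\ldots,R_k$ that contain both ends. The factors are all prime exactly when no term is omitted.
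\end{proof}

We write $\fac(S)$ for the string of primes $P_1\cdots P_k$. Thus $\fac(P*R)=\fac(P)\fac(R)$.

\begin{Corollary}\label{subseq}
A bi-language $f$ is an SDBL if and only if its values are codes, only finitely many primes occur in them, and $x\mapsto\fac(f(x))$ is subsequential.
\end{Corollary}

\begin{proof}
In one direction, factor each code of an SDT. In the other, multiply out each output of a subsequential transducer.
\end{proof}

\begin{Example}
For $i\geq1$, let $f(a^i\#)$ consist of the binary strings of length $i+1$ whose last two letters agree. Then $\fac(f(a^i\#))$ is $i-1$ copies of $\{0,1\}$ followed by $\{00,11\}$, and $f$ is an SDBL. Now let $f'(a^i\#)$ consist of the binary strings of length $i$ without two adjacent $1$s. At every depth strictly between $0$ and $i$ there are two different residuals, so $f'(a^i\#)$ is prime and $f'$ is not an SDBL. Both bi-languages have deterministic two-tape automata.
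\end{Example}

\section{Bounding overlap}

We next consider how far one path of a transducer can run ahead of another while both write the same string.

\begin{Definition}
The \emph{overlap} of a transducer $T$, denoted $\ov(T)$, is the supremum of $|Y'|-|Y|$ over all pairs of initial paths that have the same input and have outputs $Y\preceq Y'$.
\end{Definition}

\begin{Lemma}\label{overlap}
Let $T$, with parameters $n,m$, generate the same bi-language as an SDT $G$ whose codes have height at most $m'\geq 1$.
\begin{enumerate}
\item If an initial path of $T$ has input $x$ and output $Y$, then there is $W\in G[x]$ with $W\parallel Y$, $|W|\leq|Y|+nm$ and $|Y|\leq|W|+nm'$.
\item $\ov(T)\leq 3nmm'$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (1), extend the path to an accepting path by fewer than $n$ transitions, which write $V$. Parsing in $G$ gives $YV=WR$ with $W\in G[x]$ and $|R|\leq nm'$, while $|V|\leq nm$.

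For (2), let $Y\preceq Y'$ be outputs on input $x$, and take the corresponding $W,W'$ from (1). If $W=W'$, then $|Y'|-|Y|\leq nm'+nm$. Otherwise $W\perp W'$. Both are comparable with $Y$, so both extend $Y$. Let $j$ be the first index at which their parses differ; then $|W_1\cdots W_j|>|Y|$. Every non-empty block of $W$ with index at least $j$ therefore contains a letter beyond $Y$, and there are at most $nm$ such blocks. The blocks of $W'$ are empty in the same places, so $|W'|\leq|W|+nmm'$. Hence $|Y'|-|Y|\leq nm'+nmm'+nm$.
\end{proof}

\begin{Corollary}\label{tracking}
For $T$ and $G$ as above there is a constant $d$ with the following property. Suppose an accepting path of $T$ has output $Z$, with parse $Z_1\cdots Z_N$ in $G$. If an initial segment of the path reads $i$ letters and writes $Y$, then $|Y|$ and $|Z_1\cdots Z_i|$ differ by at most $d$.
\end{Corollary}

\begin{proof}
Both strings are prefixes of $Z$. Let $d$ be the overlap of the disjoint union of $T$ and $G$, which is finite by Lemma \ref{overlap}.
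\end{proof}

\subsection{Delays}

We use a subset construction with delays, a device familiar from \cite{choffrut,fjlw}. Let $T$ be a real-time transducer that generates $f$.

\begin{Definition}
$\del(x,W)$ is the set of pairs $\langle q,W^{-1}Y\rangle$ such that some initial path with input $x$ ends at $q$ and has output $Y\parallel W$. The \emph{delay} $W^{-1}Y$ is computed in the free group, so it is a string or the inverse of a string. The pair is \emph{ahead} if $W\prec Y$.
\end{Definition}

The sets $\del(xa,W)$ and $\del(x,Wb)$ can be computed from $\del(x,W)$ and the added letter. Also, $W\in f(x)$ exactly when $\del(x,W)$ contains $\langle q,\lambda\rangle$ for a final state $q$. Hence $\del(x,W)$ determines the function $z\mapsto W^{-1}f(xz)$.

\begin{Proposition}\label{subset}
There is a procedure which, given a real-time transducer $T$, halts if $\ov(T)$ is finite, and which on halting returns a deterministic two-tape automaton for the same bi-language.
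\end{Proposition}

\begin{proof}
Let $T$ have parameters $n,m$ and generate $f$. Append $\$$ to the outputs of its $\#$-transitions; this does not increase the overlap. Starting from $\del(\lambda,\lambda)$, generate non-empty sets by the following rule. If some pair in $\del(x,W)$ is ahead, the set is an output state, with transitions $\lambda:b$ to $\del(x,Wb)$. If no pair is ahead and $x$ ends with $\#$, the set is accepting. Otherwise it is an input state, with transitions $a:\lambda$ to $\del(xa,W)$. The rule depends only on the set, because $x$ ends with $\#$ exactly when the states in the set are final.

Input is read only when no pair is ahead, so no pair is ever ahead by more than $m+1$. A letter $b$ is written only when $W\prec Y'$ for the output $Y'$ of some path on $x$, and then every output $Y\preceq W$ on $x$ satisfies $|Wb|-|Y|\leq|Y'|-|Y|\leq\ov(T)$. Reading input never puts a path further behind. So all delays have length at most $\max(m+1,\ov(T))$, and the construction ends if this is finite.

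Nothing is written after $\$$, since no output properly extends a string ending with $\$$. In an accepting set, each output $Y$ satisfies $Y\preceq W$ and ends with $\$$, so $W=Y\in f^{\$}(x)$. Conversely, let $Z\in f^{\$}(x)$ and follow the automaton on $x$ and $Z$. The sets met are non-empty, and no letter beyond the end of $x$ or $Z$ is requested. So an accepting set $\del(x,W)$ is reached. Here $W\preceq Z$ and $W$ ends with $\$$, so $W=Z$. It remains to merge the accepting sets into one final state and delete useless states.
\end{proof}

Equivalence of transducers is undecidable, even for finite substitutions on $ab^*c$ \cite{kl02}. Decidability results for prefix substitutions go back to Karhum\"aki and Lisovik \cite{kl99}. The next proposition is of that kind, and we include it only as a tool.

\begin{Proposition}\label{equiv}
It is decidable whether a transducer $T$ and an SDT $G$ generate the same bi-language.
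\end{Proposition}

\begin{proof}
If $T$ gives some input infinitely many translations, the answer is no. Otherwise make $T$ real-time and run the preceding construction on the disjoint union of $T$ and $G$. If the two are equivalent, Lemma \ref{overlap} gives a computable bound on the delays, so we answer no if that bound is exceeded. If it is not exceeded, the construction ends. Every pair generated by $T$ or $G$ leads to an accepting set, which lists the last states of all accepting paths for that pair. So $T$ and $G$ are equivalent exactly when every accepting set contains a state of each.
\end{proof}

\subsection{Bounded variation}

The following definition reduces to Choffrut's when all values are singletons.

\begin{Definition}
A bi-language $f$ whose values are codes has \emph{bounded variation} if for every $k$ there is an $M$ with the following property. Whenever $xz,xz'\in\dom(f)$ and $|z|,|z'|\leq k$, there are codes $P,R,R'$ with $f(xz)=P*R$, $f(xz')=P*R'$ and $\hgt(R),\hgt(R')\leq M$.
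\end{Definition}

\begin{Theorem}\label{variation}
A bi-language generated by a transducer is an SDBL if and only if its values are codes and it has bounded variation.
\end{Theorem}

\begin{proof}
If an SDT $G$ generates $f$, take $P=G[x]$. For the converse, let $T$ be a real-time transducer for $f$ with parameters $n,m$, and let $M$ correspond to $k=n$. Below, $x$ and $y$ range over prefixes of members of $\dom(f)$, and $\hat y$ is a shortest extension of $y$ in $\dom(f)$. Since $|\hat y|-|y|<n$,
\begin{equation}\label{neighbours}
\fac(f(\hat y))\text{ and }\fac(f(\widehat{ya}))\text{ agree except for suffixes of total height at most }M.
\end{equation}
By induction on $|y|$, every prime that occurs has height at most $M'=\max(M,\hgt(f(\hat\lambda)))$.

Let $P_\lambda=\{\lambda\}$ and, for $x\neq\lambda$, let $P_x$ be the greatest common left factor of the codes $f(xz)$. Define $F_x$ by $f(xz)=P_x*F_x(z)$. It suffices to show that there are finitely many functions $F_x$. As in the onward form of \cite{bh}, they are then the states of an SDT in which $a$ leads from $F_x$ to $F_{xa}$, with the greatest common left factor of the values $F_x(az)$ as its code.

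Fix $x\neq\lambda$. Some value $F_x(z_0)$ has height at most $M$. Otherwise \eqref{neighbours}, applied to all $y\succeq x$, would show that all values of $F_x$ begin with the same prime, contrary to the choice of $P_x$. Take an accepting path with input $xz_0$ and output $W_0R_0$, where $W_0\in P_x$ and $|R_0|\leq M$, and let $Y$ be its output on $x$. Extend that initial segment to an accepting path with input $xz_1$, where $|z_1|<n$. Its output is $YV=W_1R_1$, with $|V|\leq nm$, $W_1\in P_x$ and $R_1\in F_x(z_1)$. If $Y\preceq W_1$, then $|R_1|\leq nm$. If $W_1\prec Y$, then $W_1\parallel W_0$, so $W_1=W_0$ and $|R_1|\leq M+nm$. Each prime of $F_x(z_1)$ contributes a letter to $R_1$, so $\hgt(F_x(z_1))\leq(M+nm)M'$. By bounded variation, every value $F_x(z)$ with $|z|\leq n$ has height at most $M''=(M+nm)M'+M$.

Now let $W$ be a shortest member of $P_x$, and let $Y$ be the output of any initial path on $x$. Extending the path as before gives $YV=W_1R_1$ with $W_1\in P_x$, $|V|\leq nm$ and $|R_1|\leq M''$. Thus $|Y|\geq|W|-nm$. If $W\preceq Y$, then $W_1=W$ and $|Y|\leq|W|+M''$. So there are finitely many possibilities for $\del(x,W)$, and this set determines $F_x(z)=W^{-1}f(xz)$ for all $z$.
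\end{proof}

\section{Semi-determinism is not decidable}

We begin with the textbook encoding of computations by pairs of strings \cite{hu}, arranged so that the configurations grow.

\begin{Lemma}\label{post}
There are non-erasing morphisms $g,h:\Delta^*\rightarrow\Gamma^*$, a $\Sigma^0_1$-complete set $K$ and a computable map $y\mapsto w_y\in\Gamma^*$ such that
\begin{enumerate}
\item if $y\in K$, then no infinite string $\alpha$ satisfies $g(\alpha)=w_yh(\alpha)$, and
\item if $y\notin K$, then some infinite string $\alpha$ satisfies it, and $|w_yh(\alpha\upto i)|-|g(\alpha\upto i)|$ takes arbitrarily large values.
\end{enumerate}
\end{Lemma}

\begin{proof}
Take a deterministic Turing machine with a $\Sigma^0_1$-complete halting set $K$ and blank symbol $\square$, which never moves left from its first cell and halts when no instruction applies. Write a configuration as $uqv$, where the first letter of $v\neq\lambda$ is scanned, and use $\ddagger$ as a separator. Let $\Delta$ consist of the pairs $\langle\ddagger,\square\ddagger\rangle$ and $\langle c,c\rangle$, together with $\langle qc,c'q'\rangle$ for each instruction that moves right and $\langle bqc,q'bc'\rangle$ for each instruction that moves left. Here $b,c,c'$ are tape symbols. Let $g$ and $h$ be the two projections and let $w_y=q_0y\square\ddagger$.

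If a configuration $D$ is halting, then $D\ddagger$ is not an image under $g$. Otherwise it is the image of exactly one string, which $h$ maps to $D'\ddagger$, where $D'$ is the next configuration with a blank appended. The separator occurs in only one of the strings $g(a)$, and there it stands alone. By induction, a solution $\alpha$ must therefore spell out the computation $g(\alpha)=D_0\ddagger D_1\ddagger\cdots$, and one exists exactly when the computation is infinite. Once $g$ has covered $t$ configurations, the surplus is $D_t\ddagger$, whose length exceeds $t$.
\end{proof}

\begin{Theorem}\label{undecidable}
The set of transducers that generate SDBLs is $\Sigma^0_1$-complete. It remains so for binary input and output alphabets and for bi-languages whose values are codes and which are given both as a union of two SDBLs and as a composition of two SDBLs.
\end{Theorem}

\begin{proof}
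The set is $\Sigma^0_1$, since we can enumerate the SDTs and apply Proposition \ref{equiv}.

For hardness, fix $y$, put $w=w_y$, and take new letters $s$, $\diamond$ and $e$. Define morphisms on $\Gamma^*$ by $\ell(c)={\diamond}c$ and $r(c)=c{\diamond}$, as in the usual reduction of the modified Post problem to the ordinary one. For $a\in\Delta$, let
\[
\sigma(a)=\{\ell(g(a)),\ r(h(a))\}.
\]
We call these two strings a $g$-block and an $h$-block. Their first letters differ, so $\sigma(a)$ is a code. Extend $\sigma$ to $\Delta^*$ using $*$, put $U=\ell(w){\diamond}$, and define
\[
f(sx\#)=\{\lambda,U\}*\sigma(x)*\{e\}\qquad(x\in\Delta^*).
\]
This is generated by a three-state transducer $T$, which writes $\lambda$ or $U$ on $s$, a member of $\sigma(a)$ on $a$, and $e$ on $\#$. Only the output set $\{\lambda,U\}$ prevents $T$ from being an SDT. The values of $f$ are codes because of the final $e$. Fixing the first choice exhibits $f$ as a union of two SDBLs. It is also a composition of two: the first SDT writes one of two new letters in place of $\lambda$ and $U$, and the second replaces those letters by $\lambda$ and $U$ and copies the rest. We show that $f$ is an SDBL exactly when $y\in K$.

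Suppose $y\notin K$ and take $\alpha$ from Lemma \ref{post}. On input $s(\alpha\upto i)$, $T$ has initial paths with outputs $\ell(g(\alpha\upto i))$ and $Ur(h(\alpha\upto i))=\ell(wh(\alpha\upto i)){\diamond}$. Both are prefixes of $\ell(g(\alpha))$, and the difference of their lengths is unbounded. So $\ov(T)$ is infinite, and $f$ is not an SDBL by Lemma \ref{overlap}.

Suppose $y\in K$. Let $\alpha$ be any infinite string over $\Delta$, and let each of $Z$ and $Z'$ be obtained by choosing a block for every letter of $\alpha$. We claim that $Z\neq UZ'$. Assume they are equal. Call a pair of adjacent letters a \emph{defect} if both are $\diamond$ or both lie in $\Gamma$. There are no defects within a block or within $U$. Since $U$ begins with $\diamond$, the string $Z$ begins with a $g$-block. So either $Z$ uses only $g$-blocks and has no defect, or its first defect consists of two letters of $\Gamma$. Since $U$ ends with $\diamond$, either $Z'$ uses only $h$-blocks and $UZ'$ has no defect, or the first defect of $UZ'$ is ${\diamond}{\diamond}$. Equality forces the first alternative on both sides. Then $\ell(g(\alpha))=\ell(wh(\alpha))$, which contradicts Lemma \ref{post}.

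Consider the tree whose nodes at depth $i$ consist of a string $x\in\Delta^i$ and two choices of blocks, giving $Z,Z'\in\sigma(x)$ with $Z\parallel UZ'$. It is finitely branching. Blocks are non-empty, so the claim shows that it has no infinite branch. By K\"onig's lemma, it has no nodes at some depth $N$. Thus $\{\lambda,U\}*\sigma(x)$ is a code for every $x\in\Delta^N$. An SDT for $f$ stores its input without writing until it has read $sx$ with $|x|=N$, at which point it uses this code. From then on it behaves like $T$. If $\#$ arrives earlier, it uses the code $f(sx\#)$.

Finally, encode the letters of each alphabet by distinct binary strings of a common length. This sends codes to codes, and an SDT can decode its input as it reads. So the SDTs above remain SDTs, while an infinite overlap remains infinite.
\end{proof}

\begin{Corollary}\label{blowup}
Given a transducer $T$ and a number $k$, it is decidable whether $T$ is equivalent to an SDT with at most $k$ states. However, for the transducers $T$ that generate SDBLs, no computable function of the size of $T$ bounds the least such $k$.
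\end{Corollary}

\begin{proof}
We may assume that $T$ is real-time, with parameters $n,m$. In an equivalent SDT with at most $k$ states, every transition lies on an accepting path of length at most $2k$, and so writes at most $2km$ letters. This leaves finitely many candidates to test with Proposition \ref{equiv}. A computable bound on $k$ would therefore contradict Theorem \ref{undecidable}.
\end{proof}

\section{Testing deterministic two-tape automata}

Throughout this section, $A$ is a prefix automaton with $n$ states and output alphabet $\Omega$, and $f$ is the bi-language it generates. If $A$ has a cycle of output states, then some $f(x)$ is infinite and $f$ is not an SDBL. We assume there is no such cycle.

\subsection{The graph of translations}

\begin{Definition}
Let $x=a_1\cdots a_N\in\dom(f)$. A \emph{configuration} is a pair $v=\langle q,i\rangle$ such that some accepting path with input $x$ visits $q$ after reading exactly $i$ letters. We call $i$ its \emph{position}. $L(v)$ is the set of outputs of the paths from $q$ to the final state with input $a_{i+1}\cdots a_N$.

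The \emph{vertices} of the graph $A_x$ are the configurations whose state is not an input state. If the transition $\lambda:b$ leads from a vertex $v$ to a configuration $u$, then $A_x$ has an edge labelled $b$ from $v$ to the first vertex reached from $u$ by zero or more input transitions. The \emph{source} is the first vertex reached from the initial configuration, and the \emph{sink} is the final configuration.

A position is \emph{active} if it is the position of a vertex. The \emph{level} of a vertex is the number of active positions that precede its position.
\end{Definition}

Since $A$ is deterministic, $A_x$ is an acyclic deterministic automaton that accepts $f(x)$, and the sink is its only vertex without outgoing edges. Its paths from source to sink correspond to the accepting paths of $A$ on $x$. If a configuration $v$ is reached after writing $W$, then $L(v)=W^{-1}f(x)$. Thus $f(x)$ is a code, and its residuals are the sets $L(v)$ for vertices $v$. An accepting path \emph{enters} each position in some state and writes fewer than $n$ letters there.

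\subsection{Locating equal residuals}

To find the cuts of $f(x)$ we must recognize when $L(v)=L(v')$. The positions of two such vertices can be far apart, even for an SDBL, because a long stretch of input may produce no output. We show that their levels are close.

In this subsection we suppose that $f$ is generated by an SDT $G$ with codes of height at most $m'$, and we take $d$ from Corollary \ref{tracking}. The constants $m'$ and $d$ are not available to an algorithm. We use them only to justify bounds that depend on $A$ alone, namely
\[
c_1=1+n(|\Omega|+1)^{n^3},\qquad c_2=n^32^n,\qquad c=c_1c_2.
\]

\begin{Lemma}\label{edges}
Along an edge of $A_x$, the level increases by at most $c_1$.
\end{Lemma}

\begin{proof}
Let the edge lead from position $i$ to position $j$, and let $I=\{t : i<t<j\}$. An accepting path $\pi'$ that uses the edge writes nothing at the positions in $I$. We claim that any accepting path $\pi$ on $x$ writes at no more than $n^2$ of these positions.

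If not, there are $t<t'$ in $I$ at which $\pi$ writes and which $\pi$ and $\pi'$ enter in the same pair of states. In both paths, repeat $k$ times the part between entering $t$ and entering $t'$. We obtain two accepting paths with a common input, and a stretch of that input on which the first writes at least $k$ letters and the second writes none. By Corollary \ref{tracking}, the blocks for this stretch in the parse of the second output have total length at most $2d$. So at most $2d$ of the codes of $G$ along the stretch differ from $\{\lambda\}$. Applying the corollary to the first path gives $k\leq 2dm'+2d$, which is false for large $k$.

Thus every accepting path writes at most $n^3$ letters in $I$. A vertex with position in $I$ is determined by the state in which a path through it enters position $i+1$, together with the string written from there to the vertex. Hence $I$ contains at most $n(|\Omega|+1)^{n^3}$ active positions.
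\end{proof}

\begin{Lemma}\label{least}
If $v$ and $v'$ are configurations with the same position, then $\mu(L(v))$ and $\mu(L(v'))$ differ by at most $c_2$.
\end{Lemma}

\begin{proof}
Let the position be $i$. We first bound the difference by some constant that is independent of $x$, $v$ and $v'$. Let $C_1,\ldots,C_N$ be the codes of $G$ along $x$, and let $S_t=C_{t+1}*\cdots*C_N$. Take an accepting path that reaches $v$ with output $W$ and continues with the lexicographically least $V\in L(v)$. Parse $WV$ as $Z_1\cdots Z_N$, and let $j\geq0$ be least with $|Z_1\cdots Z_j|\geq|W|$. Replacing the suffix $Z_{j+1}\cdots Z_N$ of $V$ by any member of $S_j$ gives a member of $L(v)$, so this suffix is the least member of $S_j$. Hence $0\leq|V|-\mu(S_j)\leq m'$. By Corollary \ref{tracking}, $|Z_1\cdots Z_i|$ and $|Z_1\cdots Z_j|$ differ by at most $d+m'$. So at most $d+m'$ of the codes between positions $i$ and $j$ differ from $\{\lambda\}$, and $|\mu(S_i)-\mu(S_j)|\leq(d+m')m'$. Thus $\mu(L(v))$ is within a constant of $\mu(S_i)$, and the same holds for $v'$.

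We now make the bound explicit. Let $Q_t$ be the set of states from which the final state can be reached with input $a_{t+1}\cdots a_N$. The set $Q_{t-1}$ is determined by $a_t$ and $Q_t$. The \emph{least path} from $v$, which writes the least member of $L(v)$, chooses at each output state in position $t$ the least letter that leads into $Q_t$. Let the \emph{type} of a position $t\geq i$ consist of $Q_t$ and the states in which the least paths from $v$ and $v'$ enter it. For $t=i$ we use the states of $v$ and $v'$.

Suppose $t<t'$ have the same type, and replace $a_{t+1}\cdots a_{t'}$ by $k\geq0$ copies of itself. Because $Q_t=Q_{t'}$, each copy carries the same sets as the original, and the sets at all other positions are unchanged. So $v$ and $v'$ are still configurations, and the pumped paths are their least paths. The difference $\mu(L(v))-\mu(L(v'))$ is therefore an affine function of $k$. It is bounded by the first paragraph, so it is constant. Taking $k=0$ repeatedly, we may assume that all types are distinct. Then there are at most $n^22^n$ positions from $i$ onward, and each least path writes at most $n^32^n$ letters.
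\end{proof}

\begin{Proposition}\label{close}
If $v$ and $v'$ are vertices of $A_x$ with $L(v)=L(v')$, then their levels differ by at most $c$.
\end{Proposition}

\begin{proof}
We may assume that their positions are $i<j$. Let $u$ be the configuration in which the least path from $v$ enters position $j$. By Lemma \ref{least}, the number of letters written between $v$ and $u$ is
\[
\mu(L(v))-\mu(L(u))=\mu(L(v'))-\mu(L(u))\leq c_2.
\]
So at most $c_2$ edges lead from $v$ to a vertex with position at least $j$. Now apply Lemma \ref{edges}.
\end{proof}

\subsection{Computing the factorization}

We no longer assume that $f$ is an SDBL. We use the theorem of B\"uchi, Elgot and Trakhtenbrot: from a sentence of monadic second-order logic on finite strings, one can compute a finite automaton that accepts its models \cite{buchi}.

\begin{Lemma}\label{factor}
From $A$ one can compute a finite set of primes $\Pi$ and a possibly empty transducer $H$ with output alphabet $\Pi$ such that, if $f$ is an SDBL, then $H$ generates the function $x\mapsto\fac(f(x))$.
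\end{Lemma}

\begin{proof}
Every step below can be carried out for any $A$. The hypothesis that $f$ is an SDBL is used only to identify what the formulas define.

View $x$ as a structure with positions $0,\ldots,N$, where position $0$ has a dummy label. A set of pairs $\langle q,i\rangle$ is an $n$-tuple of sets of positions, so we can quantify over such sets and express reachability. This gives formulas for the configurations, the vertices, the edges of $A_x$ and the active positions. For each fixed integer $k$, it also gives a formula saying that two levels differ by $k$.

Call a pair of vertices \emph{close} if their levels differ by at most $c$. A close pair is determined by its two states, the signed difference of the levels, and the position of its first member. So a set of close pairs is an $n^2(2c+1)$-tuple of sets of positions, and we can quantify over such sets too. Write $v\approx v'$ if $\langle v,v'\rangle$ belongs to a set $B$ of close pairs with the following property: for all $\langle u,u'\rangle\in B$ and $b\in\Omega$, either neither of $u,u'$ has an outgoing edge labelled $b$, or both do and the pair of targets is in $B$. Since $A_x$ is acyclic and only the sink lacks outgoing edges, $v\approx v'$ implies $L(v)=L(v')$. Conversely, by Proposition \ref{close}, the set of all pairs with equal residuals is such a set $B$. Thus $\approx$ defines equality of residuals.

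Call $v$ a \emph{cut vertex} if every path from source to sink visits some $v'\approx v$. This is definable, and it holds exactly when $L(v)$ is a cut of $f(x)$.

Now regard an accepting path of $A$ as a string of transitions, and mark every transition that leaves a cut vertex. The input transitions of the path spell out $x$, so the formulas above can be evaluated within the path. We can therefore compute a finite automaton, with $p$ states, that accepts the marked accepting paths. By Proposition \ref{cuts}, the marks divide the output of a path into pieces, one from each successive prime of $f(x)$, and every string of each of these primes occurs as a piece. If a piece had more than $p+1$ letters, we could pump a part of it that contains an output transition and no mark. This would give primes of unbounded height, contrary to Corollary \ref{subseq}. So every prime that occurs belongs to the finite set $\Pi$ of all primes of height at most $p+1$.

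For each $P\in\Pi$ there is a formula saying that, among strings of length at most $p+1$, exactly those in $P$ label a path from $v$ to the next cut vertex. If $L(v)$ is the cut $R_{j-1}$ of Proposition \ref{cuts}, this formula holds exactly for $P=P_j$. Compute an automaton for the marked accepting paths in which each marked transition also carries a prime whose formula holds at the vertex it leaves. Along each such path the primes spell $\fac(f(x))$. To obtain $H$, relabel every transition of this automaton with the input it reads and the prime it carries, using $\lambda$ where there is none.
\end{proof}

\subsection{Decidability}

The last ingredient is the classical test: given a transducer, one can decide whether it generates a subsequential function and, if it does, construct a subsequential transducer for that function \cite{choffrut,bcps}.

\begin{Theorem}\label{decidable}
Given a deterministic two-tape automaton, one can decide whether its bi-language is an SDBL and, if it is, construct an SDT for it.
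\end{Theorem}

\begin{proof}
By Lemma \ref{marker}, it suffices to treat the bi-language $f$ generated by a prefix automaton $A$, with $\$$ counted as an ordinary output letter. We use the following algorithm.
\begin{enumerate}
\item If $A$ has a cycle of output states, answer no.
\item Compute $H$ as in Lemma \ref{factor}. If $H$ does not generate a non-empty subsequential function, answer no.
\item Construct a subsequential transducer for that function, and multiply out the primes on each transition to obtain an SDT $G$.
\item Use Proposition \ref{equiv} to compare $A$ and $G$. Return $G$ if they are equivalent, and answer no otherwise.
\end{enumerate}
Every step terminates, and any SDT that is returned generates $f$. If $f$ is an SDBL, then $H$ generates $x\mapsto\fac(f(x))$, which is subsequential by Corollary \ref{subseq}. In that case $G$ generates $f$ and is returned.
\end{proof}

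\section{Related Results}\label{related}

Infinite overlap rules out an SDBL, by Lemma \ref{overlap}. The next theorem shows that the failure to detect it is the only obstacle to a general test.

\begin{Theorem}\label{general}
There is a procedure which halts on every transducer of finite overlap and which, whenever it halts, decides correctly whether the transducer generates an SDBL, returning an SDT if it does.
\end{Theorem}

\begin{proof}
Answer no if some input has infinitely many translations. Otherwise make the transducer real-time. This does not increase the overlap, since each new initial path comes from an old one. Then apply Proposition \ref{subset} and Theorem \ref{decidable}.
\end{proof}

\subsection{Other Classes of Transducers}

A transducer is \emph{finite-valued} if the number of translations of an input is bounded. These transducers generate the $R_{ffb}$ relations of \cite{bh}, and they can be recognized effectively \cite{weber}.

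\begin{Proposition}
It is decidable whether a finite-valued transducer generates an SDBL.
\end{Proposition}

\begin{proof}
Make the transducer $T$ real-time. Let $\delta$ be the supremum of the differences in length between the outputs, comparable or not, of two initial paths with the same input. Form the product of $T$ with itself, synchronized on the input. Then $\delta$ is finite exactly when every reachable simple cycle of the product writes equally many letters in its two components, which is decidable. If $\delta$ is finite, so is $\ov(T)$, and Theorem \ref{general} applies.

If $\delta$ is infinite, we answer no. To justify this, suppose an SDT $G$ is equivalent to $T$. Every code on a cycle of $G$ is a singleton, since otherwise $k$ turns of the cycle would give at least $2^k$ translations. A path uses each remaining code of $G$ at most once. So the lengths of the members of $G[x]$ differ by a bounded amount, and $\delta$ is finite by Lemma \ref{overlap}(1).
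\end{proof}

A language is \emph{bounded} if it is contained in $u_1^*\cdots u_k^*$ for some strings $u_1,\ldots,u_k$.

\begin{Proposition}
It is decidable whether a transducer with a bounded input language generates an SDBL. In particular, this is so when $|\Sigma|=1$.
\end{Proposition}

\begin{proof}
By Lemma \ref{overlap} and Theorem \ref{general}, it suffices to decide whether the overlap is finite. The prefixes of the input language form a bounded regular language, so a search finds non-empty $u_1,\ldots,u_k$ such that each prefix has the form $u_1^{e_1}\cdots u_k^{e_k}$. Build a finite automaton that simulates two initial paths, synchronized letter by letter on their \emph{outputs}. It checks that the first output is a prefix of the second and signals each surplus letter of the second. For each path separately, it also guesses a factorization of the input of the above form and signals each completed $u_i$.

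By Parikh's theorem \cite{parikh}, the set of triples $\langle\vec e,\vec e\,',j\rangle$ of signal counts is effectively semilinear. Here $\vec e$ and $\vec e\,'$ are the two exponent vectors and $j$ is the surplus. Two inputs are equal exactly when they admit the same exponent vector. So the overlap is the supremum of $j$ over the triples with $\vec e=\vec e\,'$, and its finiteness is expressed by a sentence of Presburger arithmetic.
\end{proof}

When $|\Omega|=1$ every code is a singleton and the classical test applies. Neither alphabet in Theorem \ref{undecidable} can therefore be made smaller.

\subsection{Composition and Reversal}

The \emph{reversal} of a bi-language is obtained by exchanging inputs and outputs. Beros and de la Higuera showed that SDBLs are closed under neither composition nor reversal. Only one of these failures can be detected.

\begin{Corollary}
It is undecidable whether the composition of two SDBLs, given by SDTs, is an SDBL. It is decidable whether the reversal of an SDBL, given by an SDT, is an SDBL.
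\end{Corollary}

\begin{proof}
The first statement is part of Theorem \ref{undecidable}. For the second, turn the SDT into a deterministic two-tape automaton. After each input letter it descends the prefix tree of the corresponding code, and at the end it writes $\$$. Exchanging the two tapes and their end markers gives a deterministic two-tape automaton for the reversal, to which Theorem \ref{decidable} applies.
\end{proof}

\section{Conclusion}

Semi-determinism has the same characterization by bounded variation as subsequentiality, but the property is no longer decidable. It can be decided for one deterministic two-tape automaton and cannot be decided for a union of two. There is also a consequence for learning. The bounds of \cite{bh} are measured in the size of the canonical SDT, and by Corollary \ref{blowup} that size is not computably bounded in the size of a non-deterministic description of the same target.

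We have not determined the complexity of the decidable cases, and the passage through monadic second-order logic is costly. In view of \cite{bg}, it is natural to ask whether Theorem \ref{decidable} holds in polynomial time. Our undecidability proof also uses codes that are far from maximal. We do not know whether the problem is decidable for arbitrary transducers when every set of translations is a maximal code in $\Omega^*$.

\begin{thebibliography}{99}

\bibitem{akram}
H.~I. Akram.
\newblock {\em Learning Probabilistic Subsequential Transducers}.
\newblock PhD thesis, Technische Universit\"at M\"unchen, 2013.

\bibitem{am}
C.~Allauzen and M.~Mohri.
\newblock $p$-subsequentiable transducers.
\newblock In {\em CIAA 2002}, volume 2608 of {\em LNCS}, pages 24--34. Springer.

\bibitem{bcps}
M.-P. B\'eal, O.~Carton, C.~Prieur, and J.~Sakarovitch.
\newblock Squaring transducers: an efficient procedure for deciding functionality and sequentiality.
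\newblock {\em Theoretical Computer Science}, 292:45--63, 2003.

\bibitem{bg}
P.~Bergstr\"a\ss er and M.~Ganardi.
\newblock Revisiting membership problems in subclasses of rational relations.
\newblock In {\em LICS 2023}. arXiv:2304.11034.

\bibitem{bh}
A.~A. Beros and C.~de~la Higuera.
\newblock A canonical semi-deterministic transducer.
\newblock arXiv:1405.2476.

\bibitem{berstel}
J.~Berstel.
\newblock {\em Transductions and Context-Free Languages}.
\newblock Teubner, 1979.

\bibitem{buchi}
J.~R. B\"uchi.
\newblock Weak second-order arithmetic and finite automata.
\newblock {\em Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik}, 6:66--92, 1960.

\bibitem{ccg}
O.~Carton, C.~Choffrut, and S.~Grigorieff.
\newblock Decision problems among the main subfamilies of rational relations.
\newblock {\em RAIRO Theoretical Informatics and Applications}, 40:255--275, 2006.

\bibitem{choffrut}
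C.~Choffrut.
\newblock Une caract\'erisation des fonctions s\'equentielles et des fonctions sous-s\'equentielles en tant que relations rationnelles.
\newblock {\em Theoretical Computer Science}, 5:325--337, 1977.

\bibitem{djrv}
L.~Daviaud, I.~Jecker, P.-A. Reynier, and D.~Villevalois.
\newblock Degree of sequentiality of weighted automata.
\newblock In {\em FoSSaCS 2017}. arXiv:1701.04632.

\bibitem{fjlw}
E.~Filiot, I.~Jecker, C.~L\"oding, and S.~Winter.
\newblock On equivalence and uniformisation problems for finite transducers.
\newblock In {\em ICALP 2016}. arXiv:1602.08565.

\bibitem{fr}
P.~C. Fischer and A.~L. Rosenberg.
\newblock Multitape one-way nonwriting automata.
\newblock {\em Journal of Computer and System Sciences}, 2:88--101, 1968.

\bibitem{hu}
J.~E. Hopcroft and J.~D. Ullman.
\newblock {\em Introduction to Automata Theory, Languages, and Computation}.
\newblock Addison-Wesley, 1979.

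\bibitem{jf}
I.~Jecker and E.~Filiot.
\newblock Multi-sequential word relations.
\newblock In {\em DLT 2015}. arXiv:1504.03864.

\bibitem{kl99}
J.~Karhum\"aki and L.~P. Lisovik.
\newblock On the equivalence of finite substitutions and transducers.
\newblock In {\em Jewels are Forever}. Springer, 1999.

\bibitem{kl02}
J.~Karhum\"aki and L.~P. Lisovik.
\newblock The equivalence problem of finite substitutions on $ab^*c$, with applications.
\newblock In {\em ICALP 2002}, volume 2380 of {\em LNCS}. Springer.

\bibitem{lw}
C.~L\"oding and S.~Winter.
\newblock Resynchronized uniformization and definability problems for rational relations.
\newblock arXiv:2104.12508.

\bibitem{parikh}
R.~J. Parikh.
\newblock On context-free languages.
\newblock {\em Journal of the ACM}, 13:570--581, 1966.

\bibitem{perrin}
D.~Perrin.
\newblock Codes conjugu\'es.
\newblock {\em Information and Control}, 20:222--231, 1972.

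\bibitem{rs}
M.~O. Rabin and D.~Scott.
\newblock Finite automata and their decision problems.
\newblock {\em IBM Journal of Research and Development}, 3:114--125, 1959.

\bibitem{weber}
A.~Weber.
\newblock On the valuedness of finite transducers.
\newblock {\em Acta Informatica}, 27:749--780, 1990.

\bibitem{zakharov}
V.~A. Zakharov.
\newblock Efficient equivalence checking technique for some classes of finite-state machines.
\newblock {\em Automatic Control and Computer Sciences}, 55(7):670--701, 2021.

\end{thebibliography}
\end{document}
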